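\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\gs}{\gamma^\star}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Critical Stepsize Decay of Federated Averaging with Partial Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how slowly the stepsizes of Federated Averaging (FedAvg) with partial participation may decay without losing almost sure convergence to stationarity. The local objectives are smooth, nonconvex and lower bounded. Suppose that the global objective $f$ has a bounded $k$-th derivative, and that the squared gradient noise (in every moment) and the gradient dissimilarity grow at most like $(f-f^\star)^a$. Here $a=0$ corresponds to bounded gradient dissimilarity (BGD), and $a=1$ to the ABC condition with no heterogeneity assumption. For stepsizes of order $t^{-\gamma}$ with $0<\gamma\le1$, we prove that the gradient tends to zero almost surely on every such problem if and only if
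\[
\gamma>\max\Big\{\frac{k}{3k-2},\ \frac{a}{1+a}\Big\}.
\]
No coercivity, boundedness of the iterates or {\L}ojasiewicz property is assumed. Under BGD, the Robbins--Monro exponent $1/2$ thus falls to $3/7$ for Lipschitz Hessians and to $1/3$ for $k=\infty$. Without a heterogeneity assumption it cannot be lowered: the stepsize $t^{-1/2}$ can drive $f$ to infinity even for two infinitely smooth clients with exact gradients and a common minimizer. The results include stochastic gradient descent as a special case.
\end{abstract}

\section{Introduction}

In federated learning, $n$ clients minimize the average of their private objectives,
\begin{equation}\label{eq:P}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The standard method is Federated Averaging (FedAvg)~\cite{mcmahan}. In round $t$, a random group of $S$ clients takes $Q$ stochastic gradient steps of size $\alpha_t$ from the model $x_t$, and the average of their results becomes $x_{t+1}$. For $Q=1$ this is stochastic gradient descent (SGD).

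Wang, Huang, Johansson and Pu~\cite{wang} recently proved that $\nabla f(x_t)\to0$ almost surely (a.s.) under the Robbins--Monro conditions~\cite{rm}
\begin{equation}\label{eq:RM}
\sum_t\alpha_t=\infty,\qquad \sum_t\alpha_t^2<\infty .
\end{equation}
They assume that each $f_i$ is $L$-smooth with a finite infimum $f_i^\star$, and that the variance of the stochastic gradients is at most $C[f_i(x)-f_i^\star]+D$ (the ABC condition). They do not need the bounded gradient dissimilarity (BGD) condition
\begin{equation}\label{eq:BGD}
\frac1n\sum_{i=1}^n\norm{\nabla f_i(x)-\nabla f(x)}^2\le\zeta^2+\psi^2\norm{\nabla f(x)}^2 .
\end{equation}
Instead they use that its left-hand side never exceeds $2L[f(x)-f^\star+\sigma_f^\star]$, where $f^\star:=\inf f$ and $\sigma_f^\star:=f^\star-\frac1n\sum_if_i^\star$.

Square summability enters that argument twice. It bounds the total amount by which noise raises $f$, and it controls a factor $\prod_t(1+K\alpha_t^2)$ that arises because the dissimilarity may grow with $f$. It also excludes $\alpha_t=t^{-1/2}$, the horizon-free version of the stepsize behind the usual $1/\sqrt{T}$ rate. This raises two questions. Is square summability needed? Is anything lost when BGD is dropped?

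We answer both in terms of two parameters. The first is the order $k\in\{2,3,\dots,\infty\}$ of a bounded derivative of $f$. The second is the exponent $a\in[0,1]$ with which noise and dissimilarity grow in $f-f^\star$. For $\alpha_t\asymp t^{-\gamma}$ with $0<\gamma\le1$, almost sure convergence is guaranteed exactly when $\gamma$ exceeds
\begin{equation}\label{eq:gs}
\gs(k,a):=\max\Big\{\frac{k}{3k-2},\ \frac{a}{1+a}\Big\},
\end{equation}
where the first entry is $1/3$ for $k=\infty$.

The difficulty lies in the range $\gamma\le1/2$. There the terms $\alpha_t^2$ in the descent lemma have an infinite sum. Noise does inject this much energy, and one has to show that the gradient steps remove almost all of it. The iterates may be unbounded and the critical values of $f$ may fill an interval, so compactness and Sard's theorem are unavailable. We replace $f$ on small balls by its Taylor polynomial, and prove an energy inequality for polynomials under rough forcing whose constant does not depend on the coefficients.

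\begin{table}[htbp]
\centering
\caption{Almost sure stationarity for $\alpha_t\asymp t^{-\gamma}$, $0<\gamma\le1$. The last two rows use noise moments beyond the second.}
\begin{tabular}{lllcc}
\toprule
Paper & Method & Conditions besides $L$-smoothness and lower boundedness & Range & Converse\\
\midrule
\cite{bt} & SGD & $a=0$ & $\gamma>1/2$ & N\\
\cite{huang,wang} & FedAvg & $a=1$ & $\gamma>1/2$ & N\\
\cite{mert,jin} & SGD & $a=0$, $d$ derivatives, bounded sublevel sets, $\liminf_{\norm{x}\to\infty}\norm{\nabla f(x)}>0$ & $\gamma>0$ & N\\
\textbf{This work} & FedAvg & any $a\in[0,1]$, bounded $k$-th derivative & $\gamma>\gs(k,a)$ & Y\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

Bertsekas and Tsitsiklis~\cite{bt} proved almost sure stationarity of SGD under~\eqref{eq:RM} without assuming bounded iterates. Noise that grows with the objective gap is treated in~\cite{lei,khaled,li}, and FedAvg with full and partial participation in~\cite{huang} and~\cite{wang}, respectively. The almost sure results in this line all use square summability.

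Slower decay is allowed by the ODE method~\cite{benaim} when the trajectory is bounded and the critical values have empty interior. Mertikopoulos et al.~\cite{mert} and Jin et al.~\cite{jin} secure these properties through conditions on $f$ at infinity and through Sard's theorem, for which they assume as many derivatives as there are variables. We impose no such condition at infinity, and three derivatives suffice to pass below $1/2$ in every dimension. The trade-off between noise moments and stepsizes in general stochastic approximation is studied in~\cite{nguyen}, which includes a divergence example for nonexpansive maps with multiplicative noise.

Our proofs borrow several ideas. Reducing a question on smooth functions to Taylor polynomials and semialgebraic geometry is Yomdin's approach to quantitative Sard theorems~\cite{yomdin}. Descent along the strata of a semialgebraic set underlies~\cite{ddkl}. Lipschitz stratifications give quantitative bounds for the subgradient method on a fixed tame function in~\cite{laisong,chzhen}; we need a bound that is uniform over all polynomials of a given degree. We use the Lipschitz selection theorem of Fefferman and Shvartsman~\cite{fs}, Young's estimate for integrals of rough functions~\cite{young}, and the argument that places an isotropic set in the conormal bundle of a stratification~\cite[Sec.~8.3]{ks}. Our counterexample is a Brownian ratchet~\cite{reimann}, powered by the noise-induced drift along a valley studied in~\cite{katz}.

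\subsection{Main Contribution}

The contribution has two parts, which together give the threshold~\eqref{eq:gs}.

First, we prove that $f(x_t)$ converges and $\nabla f(x_t)\to0$ a.s.\ for all nonsummable stepsizes $\alpha_t=O(t^{-\gamma})$ with $\gamma>\gs(k,a)$ (Theorem~\ref{thm:main}). To our knowledge, even for SGD this is the first guarantee beyond square summability that asks nothing of a nonconvex objective except a lower bound and bounds on derivatives.

Second, we show that convergence can fail for every $\gamma\le\gs(k,a)$, the endpoint included (Theorem~\ref{thm:counter}). The examples have three variables, exact local gradients and $\sigma_f^\star=0$, so client sampling alone causes the failure. In particular, the exponent $1/2$ in~\cite{wang} is optimal under the assumptions made there, and it stays optimal however smooth the clients are.

\section{FedAvg with Partial Participation: Setting and Preliminary Analysis}

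This section fixes the setting, constructs the counterexample, and states the lemmas behind the convergence proof. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Algorithm and Interpolated Trajectory}

Fix $x_0\in\R^d$ and positive deterministic stepsizes $\alpha_t$. In round $t$, a set $\mathcal S_t$ of $S$ clients is drawn, and
\[
x_{i,t}^0=x_t,\qquad x_{i,t}^{\ell+1}=x_{i,t}^\ell-\alpha_tg_i(x_{i,t}^\ell;\xi_{i,t}^\ell)\quad(0\le\ell<Q),\qquad x_{t+1}=\frac1S\sum_{i\in\mathcal S_t}x_{i,t}^Q .
\]
As in~\cite{wang}, the local iterates are defined for unselected clients as well. We write $\E_t$ for the expectation given the rounds before $t$.

Put $h_t:=Q\alpha_t$ and $\tau_t:=\sum_{s<t}h_s$. Let $X$ be the piecewise linear path with $X(\tau_t)=x_t$. Its \emph{forcing} $w$ is defined by
\begin{equation}\label{eq:flow}
\dot X=-\nabla f(X)+\dot w,\qquad w(0)=0 .
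\end{equation}
For $N$ a power of two, we call $[\tau_N,\tau_{2N}]$ \emph{epoch $N$}.

\subsection{Assumptions}

\begin{assumption}\label{A1}
Each $f_i$ is $L$-smooth and lower bounded. For some $k\in\{2,3,\dots,\infty\}$, the derivative of $f$ of order $k-1$ is Lipschitz on $\R^d$. For $k=\infty$, this is required for every finite order $k\ge2$.
\end{assumption}

For $k=2$ the second sentence adds nothing. Given $a\in[0,1]$, define
\[
V(x):=1+f(x)-f^\star,\qquad \Gamma(x):=\big(V(x)^a+\norm{\nabla f(x)}^2\big)^{1/2}.
\]
Since $\norm{\nabla f}^2\le2L(f-f^\star)$, the functions $V^{a/2}$ and $\Gamma$ are Lipschitz, and $1\le\Gamma^2\le(1+2L)V$.

\begin{assumption}\label{A2}
We have $\E\,g_i(x;\xi)=\nabla f_i(x)$. There is $a\in[0,1]$ such that, for each $q\ge2$ and some $C_q<\infty$,
\[
\big(\E\norm{g_i(x;\xi)-\nabla f(x)}^q\big)^{1/q}\le C_q\Gamma(x)\qquad\text{for all $i$ and $x$.}
\]
\end{assumption}

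\begin{assumption}\label{A3}
Each $\mathcal S_t$ is uniform among the $S$-element subsets of $\{1,\dots,n\}$. All sets $\mathcal S_t$ and samples $\xi_{i,t}^\ell$ are independent.
\end{assumption}

\subsection{Heterogeneity Exponent and a Counterexample to Convergence}

Assumption~\ref{A2} compares $g_i$ with the global gradient, so $a$ measures noise and heterogeneity together. With exact gradients, $a=0$ is equivalent to~\eqref{eq:BGD}. The value $a=1$ does not restrict heterogeneity, because $\norm{\nabla f_i}^2\le2L(f_i-f_i^\star)\le2Ln(f-f^\star+\sigma_f^\star)$. It holds whenever the ABC condition holds in every moment, for example for mini-batches from a finite sum of smooth lower bounded losses.

\begin{theorem}\label{thm:counter}
Let $1\le S<n$, $Q\ge1$, and $\alpha_t\asymp(t+1)^{-\gamma}$ with $0<\gamma\le\gs(k,a)$. There are nonnegative $f_1,\dots,f_n\in C^\infty(\R^3)$ with $\sigma_f^\star=0$ that satisfy Assumptions~\ref{A1} and~\ref{A2} with $g_i=\nabla f_i$, and for which the event $\mathcal E:=\{\limsup_t\norm{\nabla f(x_t)}>0\}$ has the following properties under Assumption~\ref{A3}.
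\begin{enumerate}
\item[(i)] If FedAvg is started in round $t_0$ at a suitable point, then $\mathbb P(\mathcal E)\to1$ as $t_0\to\infty$.
\item[(ii)] If it is started in round $0$ at a suitable point, then $\mathbb P(\mathcal E)>0$.
\end{enumerate}
If $\gamma\le a/(1+a)$, the requirement $f(x_t)\to\infty$ may be added to $\mathcal E$.
\end{theorem}

The objective is a valley along the $u$-axis whose cross-section changes periodically. Sampling shakes the iterate across the valley, and the changing cross-section turns this into a steady motion along it. The iterate climbs gentle ramps and falls off the cliffs between them.

\begin{proof}
Multiplying all $f_i$ by a constant is equivalent to multiplying the stepsizes by it. So we may assume $c_0\bar h_t\le h_t\le\bar h_t:=K(t+1)^{-\gamma}$, with $c_0$ fixed and $K\ge1$ at our disposal. We will choose $\eps$ small, $\kappa$ small, $K$ large and $t_0$ large, in this order. Constants depend on these parameters only where a subscript says so, and $o(1)$ refers to $t_0\to\infty$.

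\textbf{Two periodic matrices.} We first find $\mu>0$ and smooth $2\pi$-periodic symmetric $2\times2$ matrices $B(\theta),H(\theta)$ with
\begin{equation}\label{eq:BH}
0\prec H\preceq I,\qquad H'+BH+HB=-2\mu H,\qquad B_{11}=2\mu .
\end{equation}
Let $p_1=\frac12\cos\theta$, $p_2=\frac14(1-\sin\theta)$, and
\[
H_0=\begin{pmatrix}1+p_1&p_2\\p_2&1-p_1\end{pmatrix},\qquad D=\det H_0\ge\tfrac12,\qquad B_0=-\frac{D'}{4D}(2I-H_0)-\frac12H_0' .
\]
The identity $H_0^2=2H_0-DI$ gives $H_0'+B_0H_0+H_0B_0=0$. Integration by parts gives
\[
\int_0^{2\pi}(B_0)_{11}\,d\theta=\frac18\int_0^{2\pi}\sin\theta\,\log D\,d\theta ,
\]
which is positive because $D(\theta)-D(-\theta)=\frac14\sin\theta$. Let $3\mu$ be the mean of $(B_0)_{11}$, so that $r:=3\mu-(B_0)_{11}$ has mean zero. Then $B=B_0+(r-\mu)I$ and a small multiple $H$ of $\exp(-2\int_0^\theta r)H_0$ satisfy~\eqref{eq:BH}.

\textbf{The cross-section.} Let $\chi:\R^2\to[0,1]$ be a smooth, radial, radially nonincreasing cutoff that equals $1$ near $0$. For $v\in\R^2$ put $\varrho(v):=\min\{\norm v^2,1\}$ and
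\[
U(\theta,v)=\tfrac12\norm v^2-\tfrac12\chi(v)\,v^\top(I-H)v,\qquad z(\theta,v)=\tfrac12\chi(v)\,v^\top Bv-\Lambda\log(1+\norm v^4).
\]
Take the support of $\chi$ so small that $|\partial_\theta z|\le\frac12$. For a large constant $\Lambda$,
\begin{equation}\label{eq:profile}
-(1+\partial_\theta z)\,\partial_\theta U-\ip{\nabla_vz,\nabla_vU}\ge c\,\varrho(v).
\end{equation}
Indeed, for $\Lambda=0$ the left side has compact support in $v$, and by~\eqref{eq:BH} it equals $\mu v^\top Hv+O(\norm v^4)$ near $0$. So it is at least $c\varrho-C\varrho^2$. Since $\ip{v,\nabla_vU}\ge v^\top Hv$, the logarithm adds at least $c\Lambda\varrho^2$.

\textbf{The objectives.} Write $x=(u,y)\in\R\times\R^2$. Choose a row of the following table whose condition holds, with preference for row B. The row defines four functions of $u\ge3$ and a sequence $b_t$.
\begin{center}
\begin{tabular}{clccccc}
\toprule
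&Condition&$\delta(u)$&$\lambda(u)$&$\sigma(u)$&$F_0(u)$&$b_t$\\
\midrule
A&$k<\infty$, $\gamma\le k/(3k-2)$&$u^{-1/(k-1)}$&$\delta^{k-2}$&$1$&$1$&$(\eps/\bar h_t)^{(k-1)/k}$\\
B&$\gamma\le a/(1+a)$&$1$&$1$&$u^{a/2}$&$u$&$(\eps/\bar h_t)^{1/a}$\\
C&$k=\infty$, $\gamma\le1/3$&$1/\log u$&$u^{-1/2}$&$1$&$1$&$\eps/\bar h_t$\\
\bottomrule
\end{tabular}
\end{center}
In every row, $\delta,\lambda\le1\le\sigma$ and $\sigma^2\le\min\{F_0,\delta u\}$. As $u\to\infty$, we have $\delta/\sigma\to0$ and $\lambda u\to\infty$. The $j$-th derivative of each of $\delta,\lambda,\sigma$ is at most $C_ju^{-j}$ times the function in absolute value.

Let $s:\R\to[0,1]$ be smooth and nondecreasing, with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$, and $s'\ge2$ on $[0.4,0.6]$. The sawtooth
\[
\omega(u):=\sum_{j\ge1}\big[s(2^{1-j}u-2)-s(u-2^{j+1}+1)\big]
\]
takes values in $[0,1]$, has bounded derivatives, and satisfies $\omega'\le C/u$. Moreover $\omega'\le-2$ on a sequence of intervals of length $0.2$ tending to infinity, which we call cliffs. Let $\chi_1\ge0$ and $\psi$ be smooth compactly supported functions on $\R^2$. We take $\chi_1(y)=1$ for $\norm y\le4$, $|\psi|\le1$, $\psi(y)=y_1$ for $\norm y\le\frac12$, and $\psi(y)=0$ for $\norm y\ge2$. With $\theta(u):=\int_3^u1/\delta$ and $v:=y/\delta(u)$, define
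\[
F=\kappa(F_0+\omega),\qquad W=\lambda\delta^2\,U(\theta,v)\,\chi_1\Big(\frac{y}{\kappa\sigma}\Big),\qquad g=\kappa\sigma^2\psi\Big(\frac{y}{\kappa\sigma}\Big),
\]
and set
\[
f_i:=s(u-3)\,(F+W+c_ig),\qquad(c_1,\dots,c_n)=(1,-1,0,\dots,0).
\]
Each $f_i$ is nonnegative and vanishes for $u\le3$, so $\sigma_f^\star=0$. For $j\ge2$, the derivatives of order $j$ of $F$ and $g$ are bounded, and those of $W$ are at most $C_{j,\kappa}\lambda\delta^{2-j}$. The latter is bounded for $j\le k$ in row A and for all $j$ in rows B and C. This gives Assumption~\ref{A1}. We also have $\norm{\nabla f_i}\le C\sigma$ and $|\partial_uf_i|\le C$. Since $\sigma^2\le C_\kappa V^a$, Assumption~\ref{A2} follows.

\textbf{An invariant tube.} From now on $t\ge t_0$ and $u\ge b_{t_0}/4$. A local step cannot leave the tube $\norm y\le3\kappa\sigma(u)$. This is clear if $\norm y\le2\kappa\sigma$. Otherwise the step multiplies $y$ by $1-\alpha_t\lambda$ and multiplies $\sigma$ by at least $1-C\alpha_t/u$, which suffices because $\lambda u\to\infty$.

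We measure progress along the tube by
\[
Z(x):=u+\delta\,z(\theta,v).
\]
For $\norm y\le\sigma$, we have $|Z-u|\le C\log u$, and the derivatives of $Z$ of order $j=1,2,3$ are $O(\delta^{1-j})$. In the tube,
\[
\nabla Z=\big(1+\partial_\theta z+o(1),\ \nabla_vz\big),\qquad \nabla W=\big(\lambda\delta\,\partial_\theta U+O(\lambda\norm y^2/u),\ \lambda\delta\,\nabla_vU\big).
\]
Here $\partial_\theta U=O(\varrho)$, and $\sigma^2\le\delta u$ gives $\norm y^2/u\le(9\kappa^2+o(1))\delta\varrho$. So for small $\kappa$, \eqref{eq:profile} yields
\begin{equation}\label{eq:first}
-\ip{\nabla Z,\nabla f}\ge c\lambda\delta\varrho-F'\,\partial_uZ,\qquad \tfrac14\le\partial_uZ\le2 .
\end{equation}

\textbf{The drift.} Let $x_t=(u,y)$ lie in the tube with $b_t/2\le u\le3b_t$. Put $h=h_t$ and $p:=h\sigma^2/\delta$. Then
\begin{equation}\label{eq:zone}
p\le C\eps\lambda\delta,\qquad F'\le C\kappa p/\eps,\qquad b_{t+1}-b_t\le C_\eps K^{-2}hp .
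\end{equation}
The first two bounds hold because $p\asymp\eps/u=\eps\lambda\delta$ in row A, $p\asymp\eps$ in row B, and $c\eps/u\le p=o(\lambda\delta)$ in row C. For the third, $b_{t+1}-b_t\le Cb_t/t\le C_\eps hp/(t\bar h_t^{\,e})$, where $e=3-2/k$, $1+1/a$ and $3$ in the three rows. In each row $e\ge2$, and the condition of the row says that $\gamma e\le1$.

Let $\bar c:=\frac1S\sum_{i\in\mathcal S_t}c_i$. Then $\E\bar c=0$, and $\mu_1:=\mu\E\bar c^2>0$ because $S<n$. The step $\Delta:=x_{t+1}-x_t$ satisfies
\[
\Delta=-h\nabla f(x_t)-h\bar c\,\nabla g(x_t)+R,\qquad\norm R\le C_\kappa h^2\sigma=o(hp),\qquad\norm\Delta\le Ch\sigma .
\]
Expand $Z(x_{t+1})$ about $x_t$ to second order. The remainder is $O(h^3\sigma^3/\delta^2)=o(hp)$, since $(h\sigma/\delta)^2=hp/\delta\le Ch$. The quadratic term is always at least $-Chp$. If $\norm v\le1$, then $g=\sigma y_1$ near $x_t$, the $y$-part of $\Delta$ is $-h\sigma[(\bar c,0)+o(1)]$, and $\delta\,\nabla^2Z=\operatorname{diag}(0,B)+O(\norm v)$. The quadratic term is then $hp\,[\mu\bar c^2+O(\norm v)+o(1)]$. In both cases its mean is at least $hp\,[\mu_1-C\sqrt\varrho-o(1)]$. Using $C\sqrt\varrho\le\mu_1/4+C'\varrho$ and~\eqref{eq:first}, we obtain
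\[
\E_tZ(x_{t+1})-Z(x_t)\ge h\Big[(c\lambda\delta-Cp)\varrho+\frac{\mu_1p}{2}-2\max\{F',0\}\Big].
\]
By~\eqref{eq:zone}, we can choose $\eps$ and then $\kappa$ so that the right side is at least $\mu_1hp/4$. We then choose $K$ so that $b_{t+1}-b_t\le\mu_1hp/8$.

\textbf{Escape.} Start at $x_{t_0}=(2b_{t_0},0)$, and let $\mathcal T$ be the first $t$ with $Z(x_t)<b_t$. For $t<\mathcal T$, by induction, $x_t=(u_t,y_t)$ lies in the tube and $u_t\ge b_t/2$. Put $M_t:=\exp(-\iota[Z(x_t)-b_t])$ for a small constant $\iota>0$.

If $u_t\le3b_t$, the squared increment of $Z$ is at most $Ch^2\sigma^2\le Chp=o(1)$. The drift bound and the inequality $e^{-r}\le1-r+r^2$ for $|r|\le1$ then give $\E_tM_{t+1}\le M_t$. If $u_t>3b_t$, then $Z(x_{t+1})\ge b_{t+1}+b_t$, so $M_{t+1}\le e^{-\iota b_t}$. Since $M_{\mathcal T}>1$, optional stopping yields
\[
\mathbb P(\mathcal T<\infty)\le2\sum_{t\ge t_0}e^{-\iota b_t}=o(1).
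\]
On $\{\mathcal T=\infty\}$, $u_t\to\infty$ with increments tending to zero, so $u_t$ visits infinitely many cliffs. On a cliff $F'\le-\kappa$, and~\eqref{eq:first} gives $\norm{\nabla f(x_t)}\ge c\kappa$. In row B, also $f(x_t)\ge\kappa u_t\to\infty$. This proves (i).

For (ii), fix any values of $\mathcal S_0,\dots,\mathcal S_{t_0-1}$; they occur with positive probability. The resulting map $x_0\mapsto x_{t_0}$ is continuous and differs from the identity by $o(\norm{x_0})$ at infinity. By Brouwer's theorem it is onto, so some $x_0$ is mapped to $(2b_{t_0},0)$.
\end{proof}

\subsection{Preliminary Analysis}

We now prepare the convergence proof. Lemmas~\ref{L1} and~\ref{L2} bound the forcing $w$. In both, Assumptions~\ref{A1}--\ref{A3} hold and $\alpha_t=O(t^{-\gamma})$ with $\gamma>0$. The other three lemmas are deterministic. Lemma~\ref{L3} handles points with a large gradient, and Lemmas~\ref{L4} and~\ref{L5} handle the rest.

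\begin{lemma}\label{L1}
One has $x_{t+1}=x_t-h_t[\nabla f(x_t)+e_t+\zeta_t]$, where $\norm{e_t}\le Ch_t\Gamma(x_t)$, $\E_t\zeta_t=0$, and $\E_t\norm{\zeta_t}^q\le C_q'\Gamma(x_t)^q$ for each $q\ge2$. Moreover,
\begin{equation}\label{eq:descent}
\E_tV(x_{t+1})\le V(x_t)-h_t\norm{\nabla f(x_t)}^2+Ch_t^2\Gamma(x_t)^2 .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:1}.\end{proof}

\begin{lemma}\label{L2}
Let $0<\eta<\gamma/2$. Almost surely, for all large epochs $N$, we have $\norm{x_{t+1}-x_t}\le N^{\eta-\gamma}\Gamma(x_t)$ for $N\le t<2N$, and every interval $[\tau,\tau+T]$ in the epoch with $T\le N^\gamma$ satisfies
\[
\norm{w(\tau+T)-w(\tau)}\le N^\eta\min\big\{T,\ N^{-\gamma/2}\sqrt T\big\}\max_{[\tau,\tau+T]}\Gamma(X).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:2}.\end{proof}

\begin{lemma}\label{L3}
Let $f$ be $L$-smooth, $G:=\norm{\nabla f(X(\tau))}>0$, $0<\epsilon\le1/(64L)$ and $T\le1/(8L)$. Suppose that $\norm{w(\tau+s)-w(\tau)}\le\epsilon G$ for every $s\le T$ such that $X$ stays within $G/(4L)$ of $X(\tau)$ on $[\tau,\tau+s]$. Then
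\[
f(X(\tau+s))-f(X(\tau))\le G^2(2\epsilon-s/2),\qquad0\le s\le T .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:3}.\end{proof}

Below, a \emph{cell} is a semialgebraic $C^1$ cell~\cite{vdd}. Cells are embedded $C^1$ submanifolds. A cell in $\R^{d+1}$ lies over a cell $\Sigma'\subset\R^d$. It is either the graph of a $C^1$ function on $\Sigma'$, or the open band between two such functions, which may be $\pm\infty$.

\begin{lemma}\label{L4}
Let $P_m$ be polynomials on $\R^d$ of bounded degree with $P_m(0)=0$. After passing to a subsequence, there is a finite partition of $\R^{d+1}$ into cells with the following property. Let $z$ lie in the cell $\Sigma$ with $\norm z\le4$, let $u\in T_z\Sigma$ be a unit vector, and let $\eps>0$. Then there are $r,\Lambda>0$ such that, for all large $m$, some $\Lambda$-Lipschitz map $\phi_m$ from $\{x:\norm{(x,P_m(x))-z}\le r\}$ to $\R^d$ satisfies
\[
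\big\lVert\big(\phi_m(x),\ip{\phi_m(x),\nabla P_m(x)}\big)-u\big\rVert\le\eps\qquad\text{on this set.}
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:4}.\end{proof}

Lemma~\ref{L4} leads to the key estimate. Write $[w]_\beta:=\sup_{s<t}\norm{w(t)-w(s)}/(t-s)^\beta$.

\begin{lemma}\label{L5}
For all positive integers $d,k$ and all $\beta\in(1/2,1)$, there is $K_0<\infty$ with the following property. If $P$ is a polynomial on $\R^d$ of degree at most $k$, and $X,w:[0,T]\to\R^d$ are Lipschitz paths with $\dot X=-\nabla P(X)+\dot w$, then
\begin{equation}\label{eq:energy}
P(X(T))-P(X(0))+\frac{\norm{X(T)-X(0)}^2}{2T}\le K_0\,[w]_\beta^2\,T^{2\beta-1}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:5}.\end{proof}

For steps of size $h$ and noise of size one, the descent lemma allows the objective to rise by about $hT$ in time $T$. For $\beta$ near $1/2$, \eqref{eq:energy} allows a polynomial to rise by little more than $h$.

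\section{Main Results}

Theorem~\ref{thm:main} gives convergence above the threshold. It needs only an upper bound on the stepsizes, which need not be monotone.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1}, \ref{A2} and~\ref{A3} hold, with $1\le S\le n$ and $Q\ge1$. Suppose that
\[
\sum_t\alpha_t=\infty\qquad\text{and}\qquad\alpha_t=O(t^{-\gamma})\ \text{ for some }\gamma>\gs(k,a).
\]
Then, almost surely, $f(x_t)$ converges to a finite limit and $\norm{\nabla f(x_t)}\to0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:T}.\end{proof}

\begin{theorem}\label{thm:iff}
Fix $k\in\{2,\dots,\infty\}$, $a\in[0,1]$, $1\le S<n$, $Q\ge1$, and stepsizes $\alpha_t\asymp(t+1)^{-\gamma}$ with $0<\gamma\le1$. Then FedAvg satisfies $\nabla f(x_t)\to0$ a.s., for every problem obeying Assumptions~\ref{A1}--\ref{A3} and every $x_0$, if and only if $\gamma>\gs(k,a)$.
\end{theorem}
\begin{proof}Combine Theorems~\ref{thm:counter} and~\ref{thm:main}.\end{proof}

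\begin{remark}
A nonincreasing sequence with $\sum_t\alpha_t^p<\infty$ is $O(t^{-1/p})$. For such stepsizes, the square in~\eqref{eq:RM} can therefore be replaced by any power $p<\min\{3-2/k,\,1+1/a\}$, and by no power above this bound.
\end{remark}

\begin{remark}
The threshold shows what dropping BGD costs. For $k=2$ it equals $1/2$ for all $a$, so nothing is lost in~\cite{wang}. For $k\ge3$, heterogeneity raises the threshold once $a>k/(2k-2)$; in particular, every $a\le1/2$ is as good as BGD. The stepsize $t^{-1/2}$ is guaranteed to work exactly when $k\ge3$ and $a<1$. The quantity $\sigma_f^\star$ does not detect this effect, since it vanishes in all our counterexamples.
\end{remark}

\begin{remark}
Some moments beyond the second are necessary for $\gamma<1/2$. Take SGD on $f(x)=x^2/2$ with i.i.d.\ additive noise $\xi_t$ of finite variance and $\E|\xi_t|^{1/\gamma}=\infty$. Then $t^{-\gamma}|\xi_t|\ge1$ infinitely often, and $x_t$ does not tend to zero. We also note that $K_0$ comes from a compactness argument, and we have no explicit bound on its dependence on $d$.
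\end{remark}

\section{Conclusion}

We identified the exact polynomial stepsize decay at which almost sure stationarity of FedAvg with partial participation stops being guaranteed. Two mechanisms set the threshold. Sampling noise can lift the iterate through fine structure in the objective, which gives $k/(3k-2)$. Heterogeneity that grows with the objective can sustain its own growth, which gives $a/(1+a)$. The classical exponent $1/2$ is correct precisely when $k=2$ or $a=1$. An explicit constant in Lemma~\ref{L5}, and a criterion that also decides stepsizes within slowly varying factors of $t^{-\gs}$, remain open.

\appendix[Proofs]

We use the Robbins--Siegmund theorem~\cite{rs} in the following form. If $U_t\ge0$ is adapted and $\E_tU_{t+1}\le(1+a_t)U_t+a_t'$ for summable constants $a_t,a_t'\ge0$, then $U_t$ converges a.s.\ to a finite limit.

\subsection{Proof of Lemma~\ref{L1}}\label{app:1}

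Let $\norm\cdot_q$ be the $L^q$ norm under $\E_t$, and put $D_\ell:=\max_i\norm{x_{i,t}^\ell-x_t}_q$. By Assumption~\ref{A2} and the Lipschitz continuity of $\Gamma$,
\[
\norm{g_i(x_{i,t}^\ell;\xi_{i,t}^\ell)}_q\le C(\Gamma(x_t)+D_\ell),\qquad D_{\ell+1}\le D_\ell+C\alpha_t(\Gamma(x_t)+D_\ell).
\]
Since $Q$ is fixed and the stepsizes are bounded, $D_\ell\le Ch_t\Gamma(x_t)$. Hence $G_t:=(x_t-x_{t+1})/h_t$ satisfies $\norm{G_t}_q\le C\Gamma(x_t)$. By Assumption~\ref{A3},
\[
\E_tG_t=\frac1{nQ}\sum_{i=1}^n\sum_{\ell<Q}\E_t\nabla f_i(x_{i,t}^\ell).
\]
So $e_t:=\E_tG_t-\nabla f(x_t)$ has norm at most $L\max_\ell D_\ell$, and $\zeta_t:=G_t-\E_tG_t$ has the stated moments. Finally, take $\E_t$ in $f(x_{t+1})\le f(x_t)-h_t\ip{\nabla f(x_t),G_t}+\frac L2h_t^2\norm{G_t}^2$ to get~\eqref{eq:descent}.\qed

\subsection{Proof of Lemma~\ref{L2}}\label{app:2}

Write $\Gamma_t=\Gamma(x_t)$. For integers $0\le j\le N^2$ and $N\le s<t\le2N$, the inequalities of Burkholder and Minkowski give
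\[
\E\Big\lVert\sum_{i=s}^{t-1}h_i\zeta_i\mathbf 1\{\Gamma_i\le2^j\}\Big\rVert^q\le C_q''\,2^{jq}\Big(\sum_{i=s}^{t-1}h_i^2\Big)^{q/2}.
\]
There are $O(N^4)$ triples $(j,s,t)$. Take $q>10/\eta$. By Markov's inequality and the Borel--Cantelli lemma, a.s.\ for large $N$ each of these sums has norm at most $N^{\eta/2}2^j(\sum_ih_i^2)^{1/2}$. By~\eqref{eq:descent}, $\E V(x_t)\le e^{Ct}V(x_0)$, so a.s.\ also $\max_{t\le2N}\Gamma_t\le2^{N^2}$ for large $N$. Choosing the least $j$ that makes all indicators equal to one, we get
\begin{equation}\label{eq:mart}
\Big\lVert\sum_{i=s}^{t-1}h_i\zeta_i\Big\rVert\le2N^{\eta/2}\Big(\sum_{i=s}^{t-1}h_i^2\Big)^{1/2}\max_{s\le i<t}\Gamma_i .
\end{equation}
In particular $\norm{\zeta_t}\le2N^{\eta/2}\Gamma_t$, and so $\norm{x_{t+1}-x_t}\le CN^{\eta/2-\gamma}\Gamma_t$. Since $\Gamma$ is Lipschitz, $\Gamma_t\le2\Gamma(X)$ throughout $[\tau_t,\tau_{t+1}]$. On that interval,
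\[
\dot w=-\zeta_t+\big[\nabla f(X)-\nabla f(x_t)-e_t\big],
\]
and the bracket has norm at most $CN^{\eta/2-\gamma}\Gamma_t$. This proves the bound that is linear in $T$.

For the other bound, split $[\tau,\tau+T]$ into a run of complete steps and at most two partial steps. On the run, use~\eqref{eq:mart} and $\sum h_i^2\le CN^{-\gamma}T$. A partial step has length at most $CN^{-\gamma/2}\sqrt T$. For the bracket, use $N^{-\gamma}T\le N^{-\gamma/2}\sqrt T$. The spare factor $N^{\eta/2}$ absorbs the constants.\qed

\subsection{Proof of Lemma~\ref{L3}}\label{app:3}

While $X$ stays in the ball, $\nabla f(X)$ is within $G/4$ of $\nabla f(X(\tau))$. By~\eqref{eq:flow}, $X(\tau+s)-X(\tau)$ is then within $(s/4+\epsilon)G$ of $-s\nabla f(X(\tau))$. Its norm is at most $(5s/4+\epsilon)G<G/(4L)$, so $X$ stays in the ball up to time $\tau+T$. By smoothness, the increment of $f$ is at most
\[
G^2\Big[-\frac{3s}4+\epsilon+L\Big(\frac{25}{16}s^2+\epsilon^2\Big)\Big]\le G^2\Big(2\epsilon-\frac s2\Big).
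\]
This is the claim.\qed

\subsection{Proof of Lemma~\ref{L4}}\label{app:4}

We rely on three published facts.
\begin{enumerate}
\item[(F1)] \cite{vdd,bcr} Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic set can be partitioned into finitely many cells on which a given semialgebraic map is $C^1$. In a semialgebraic family, the number of connected components is bounded. A semialgebraic function of one variable grows at most polynomially.
\item[(F2)] \cite{ls} A Hausdorff limit of members of a semialgebraic family of uniformly bounded compact sets is semialgebraic.
\item[(F3)] \cite[Theorem~1.1]{fs} Assign a nonempty compact convex subset of $\R^d$ to each point of a metric space. If every restriction to at most $2^d$ points has a $\lambda$-Lipschitz selection, then there is a global $C_d\lambda$-Lipschitz selection, where $C_d$ depends only on $d$.
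\end{enumerate}

\paragraph{Logarithmic derivatives} We first show the following. \emph{For a semialgebraic family of maps $y:(0,1)\to\R^M$, there is $A$ such that each member has a point $s$ of differentiability with $|y_i'(s)|\le A|y_i(s)|$ for all $i$.}

Suppose that for every $A>0$ some member has no such point. By (F1), that member has an interval of length $2c$, with $c$ independent of $A$, on which it is $C^1$ and all $y_i$ and $|y_i'|-A|y_i|$ have constant sign. There, some coordinate satisfies $|y_i'|>A|y_i|>0$. Select the member, the index $i$, and an interval $[s,s+c]$ with these properties as semialgebraic functions of $A$. The larger of $|y_i(s+c)/y_i(s)|$ and its inverse is then a semialgebraic function of $A$ that is at least $e^{cA}$. This contradicts (F1).

\paragraph{Limiting normal vectors} For a polynomial $P$, write $\hat P(x):=(x,P(x))$ and $J_P(x)\phi:=(\phi,\ip{\phi,\nabla P(x)})$. Indices $i,j$ run from $1$ to $2^d$. Let $\mathcal A(P)$ be the set of $(z,\nu,r)\in\R^{d+1}\times\R^{d+1}\times(0,1]$ with $\norm z\le4$ for which there are $x_i\in\R^d$, not necessarily distinct, and $\nu_i\in\R^{d+1}$ such that
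\begin{gather}
\norm{\hat P(x_i)-z}\le r,\qquad\sum_i\norm{\nu_i}\le1,\qquad\sum_i\nu_i=\nu,\notag\\
\Big|\sum_i\ip{\nu_i,J_P(x_i)\phi_i}\Big|\le r\quad\text{whenever }\norm{\phi_i-\phi_j}\le\norm{x_i-x_j}\text{ for all }i,j.\label{eq:stress}
\end{gather}
These sets are uniformly bounded and form a semialgebraic family indexed by the coefficients of $P$. The sets $\mathcal A(P_m)$ are nonempty because $P_m(0)=0$. Along a subsequence, their closures have a Hausdorff limit $\mathcal A$. By (F2), the set $\mathcal N:=\{(z,\nu):(z,\nu,0)\in\mathcal A\}$ is semialgebraic.

We claim that every semialgebraic $C^1$ curve $(z(s),\nu(s))$ in $\mathcal N$ satisfies
\begin{equation}\label{eq:iso}
\ip{\nu(s),z'(s)}=0 .
\end{equation}
Otherwise, after restriction and an affine change of parameter, $\ip{\nu,z'}\ge c>0$ on $[0,1]$. Let $r_m\to0$ exceed the Hausdorff distance between $\mathcal A(P_m)$ and $\mathcal A$. For each $s$ there are $x_i(s)$ and $\nu_i(s)$ that satisfy~\eqref{eq:stress} for $(P_m,r_m)$, together with
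\[
\norm{\hat P_m(x_i(s))-z(s)}\le2r_m,\qquad\sum_i\norm{\nu_i(s)}\le1,\qquad\Big\lVert\sum_i\nu_i(s)-\nu(s)\Big\rVert\le r_m .
\]
Select them semialgebraically in $(P,r,s)$, so that the curves for all $m$ belong to one family. Apply the statement on logarithmic derivatives to the coordinates of all $x_i-x_j$ and all $\hat P_m(x_i)-z$. It gives a constant $A$ and points $s_m$ at which
\[
\norm{x_i'-x_j'}\le A\norm{x_i-x_j},\qquad\norm{J_{P_m}(x_i)x_i'-z'}\le2Ar_m .
\]
Taking $\phi_i=x_i'/A$ in~\eqref{eq:stress} yields $|\ip{\nu,z'}|\le3Ar_m+r_m\max\norm{z'}$ at $s_m$. The right side tends to zero, a contradiction. This proves~\eqref{eq:iso}.

\paragraph{The partition} Call a point $z$ of a cell $\Sigma$ bad if some $(z,\nu)\in\mathcal N$ has $\nu\not\perp T_z\Sigma$. The bad points form a semialgebraic set. If this set had interior in $\Sigma$, (F1) would give a $C^1$ selection $\nu(z)\not\perp T_z\Sigma$ on an open piece. The image of a suitable line segment under a semialgebraic chart would then violate~\eqref{eq:iso}. So the bad set has smaller dimension than $\Sigma$.

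Partition both the bad set and its complement in $\Sigma$ into cells. The cells of the complement have no bad points, since their tangent spaces lie in those of $\Sigma$. Repeat on the cells of the bad set. Starting from $\Sigma=\R^{d+1}$, this ends with a finite partition in which no cell has a bad point.

\paragraph{The vector fields} Fix $z,u,\eps$ as in the lemma. We seek a Lipschitz selection of the compact convex sets $\{\phi:\norm{J_{P_m}(x)\phi-u}\le\eps\}$. If the lemma fails, there is a sequence of pairs $(r,m)$ with $r\to0$ and $m\to\infty$ for which no $(C_d/r)$-Lipschitz selection exists. By (F3), or trivially if one of the sets is empty, there are points $x_i$ with $\norm{\hat P_m(x_i)-z}\le r$ such that
\[
\max_i\norm{J_{P_m}(x_i)\phi_i-u}>\eps\qquad\text{on }\ \mathcal C:=\big\{(\phi_i):\norm{\phi_i-\phi_j}\le\norm{x_i-x_j}/r\ \text{for all }i,j\big\}.
\]
The set $\mathcal C$ is convex. By separation, there are $\nu_i$ with $\sum_i\norm{\nu_i}=1$ and $\sum_i\ip{\nu_i,J_{P_m}(x_i)\phi_i-u}\ge\eps$ on $\mathcal C$. Put $\nu=\sum_i\nu_i$. The choice $\phi_i=0$ gives $\ip{\nu,u}\le-\eps$. Also $\sum_i\ip{\nu_i,J_{P_m}(x_i)\phi_i}\ge-1$ on $\mathcal C$, and $\mathcal C=-\mathcal C$, so this sum has absolute value at most $1$ on $\mathcal C$. After scaling by $r$, this is~\eqref{eq:stress}. Hence $(z,\nu,r)\in\mathcal A(P_m)$. A limit point $\nu$ satisfies $(z,\nu)\in\mathcal N$ and $\ip{\nu,u}\le-\eps$. So $z$ is bad, a contradiction.\qed

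\subsection{Proof of Lemma~\ref{L5}}\label{app:5}

\paragraph{Normalization} Suppose that for each $m$ some $(P_m,X_m,w_m)$ violates~\eqref{eq:energy} with $K_0=m$. Put $v_m:=P_m\circ X_m$ and
\[
\mathcal D_m(s,t):=v_m(t)-v_m(s)+\frac{\norm{X_m(t)-X_m(s)}^2}{2(t-s)},\qquad H_m:=\sup_{s<t}\frac{\mathcal D_m(s,t)}{(t-s)^{2\beta-1}} .
\]
Then $H_m>m[w_m]_\beta^2$, and $H_m<\infty$ because the paths are Lipschitz. Choose an interval $[s_0,s_0+\ell]$ whose ratio is at least $H_m/2$. For $R>0$ and $t\in[0,1]$, replace the data by
\[
\frac{X_m(s_0+\ell t)-X_m(s_0)}R,\qquad\frac{w_m(s_0+\ell t)}R,\qquad\frac\ell{R^2}\big[P_m(X_m(s_0)+Rx)-v_m(s_0)\big].
\]
This preserves the equation and the degree. It multiplies the ratios above and the squared H\"older quotients of $w_m$ by $\ell^{2\beta}/R^2$, and we rescale $H_m$ by the same factor. Choose $R$ so that afterwards $\max\{H_m,-v_m(1)\}=1$. Now $X_m(0)=0$, $P_m(0)=0$, and
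\begin{equation}\label{eq:norm}
\mathcal D_m(s,t)\le(t-s)^{2\beta-1},\qquad[w_m]_\beta^2\le1/m,\qquad\mathcal D_m(0,1)\ge H_m/2 .
\end{equation}
The last inequality shows that $v_m(1)+\norm{X_m(1)}^2$ is at least $H_m/2$ and at least $-v_m(1)$. Therefore
\begin{equation}\label{eq:gain}
v_m(1)+\norm{X_m(1)}^2\ge1/2 .
\end{equation}

\paragraph{The limit} From~\eqref{eq:norm} and $v_m(1)\ge-1$ we get $-2\le v_m\le1$ and $\norm{X_m(t)-X_m(s)}^2\le8(t-s)$. Pass to a subsequence along which Lemma~\ref{L4} holds, $X_m\to X$ uniformly, and $v_m$ converges at all rational times. Put $v:=\limsup_mv_m$. Then $\norm{(X,v)}\le4$, and $v(t)-v(s)\le(t-s)^{2\beta-1}$ for $s<t$. Hence $v$ has one-sided limits everywhere and only countably many discontinuities. Comparing with rational times on either side through~\eqref{eq:norm} gives the following fact:
\begin{equation}\label{eq:local}
\text{if $v$ is continuous at $t\in(0,1)$ and $\rho>0$, then $|v_m-v(t)|\le\rho$ on a fixed neighborhood of $t$ for all large $m$.}
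\end{equation}

Let $\bar x:=X(1)$ and $\Phi(t):=v(t)+2\ip{\bar x,X(t)}-\norm{\bar x}^2t$. Then $\Phi(0)=0$, and $\Phi(1)\ge1/2$ by~\eqref{eq:gain}. For $y\in(0,1/2)$ let $t_y:=\inf\{t:\Phi(t)\ge y\}$. The upward increments of $\Phi$ have a H\"older bound, so $t_y\in(0,1)$ and $\Phi(t_y)=y$. Thus $y\mapsto t_y$ is strictly increasing. Put $z_y:=(X(t_y),v(t_y))$, and choose $y$ such that:
\begin{itemize}
\item the map $y\mapsto t_y$ has a finite derivative at $y$;
\item $v$ is continuous at $t_y$;
\item there are $y_j\downarrow y$, $y_j>y$, with all $z_{y_j}$ in the cell $\Sigma$ that contains $z:=z_y$.
\end{itemize}
The first condition holds almost everywhere. The second excludes countably many $y$. So does the third, since there are finitely many cells and a subset of $\R$ has only countably many points that are isolated from the right. Write
\[
\ell_j:=t_{y_j}-t_y,\qquad(\Delta_j,\Delta_j^v):=z_{y_j}-z .
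\]
Then $0<\ell_j=O(y_j-y)$ and $(\Delta_j,\Delta_j^v)\to0$.

\paragraph{Motion along the cell} We claim that every $(p,q)\in T_z\Sigma\subset\R^d\times\R$ satisfies
\begin{equation}\label{eq:tangent}
\ip{p,\Delta_j}+q\ell_j=o(\norm{\Delta_j}+\ell_j).
\end{equation}
Let $(p,q)$ be a unit vector. Fix $\eps>0$, take $r,\Lambda,\phi_m$ from Lemma~\ref{L4}, and fix $\rho\in(0,r/2)$. Let $I=[t_y,t_{y_j}]$. By~\eqref{eq:local}, for large $j$ and then large $m$, we have $|v_m-v(t_y)|\le\rho$ on $I$, and $X_m(I)$ lies in the domain of $\phi_m$. The path $Y_m:=X_m-w_m$ has derivative $-\nabla P_m(X_m)$, so
\[
\Big|\int_I\ip{\phi_m(X_m),dY_m}+q\ell_j\Big|\le\eps\ell_j .
\]
Let $R_l$ be the left Riemann sum of this integral over $2^l$ equal subintervals. Then $R_l$ tends to the integral. Adding the midpoints and using the Lipschitz bound on $\phi_m$, we get, for $l\ge1$,
\[
|R_l-R_{l-1}|\le\Lambda\sum\big(\norm{\Delta X_m}^2+\norm{\Delta w_m}^2\big)\le\Lambda\big(4\rho\,2^{-l}\ell_j+3\cdot2^{l(1-2\beta)}\ell_j^{2\beta}\big).
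\]
The sum is over the increments on the $2^l$ subintervals. The second inequality follows from~\eqref{eq:norm}, where the increments of $v_m$ telescope. Since $\beta>1/2$, these bounds are summable in $l$. Moreover, $\limsup_m|R_0-\ip{p,\Delta_j}|\le\eps\norm{\Delta_j}$. Letting $m\to\infty$ gives
\[
|\ip{p,\Delta_j}+q\ell_j|\le\eps(\norm{\Delta_j}+\ell_j)+\Lambda\big(4\rho\ell_j+C\ell_j^{2\beta}\big).
\]
Let $j\to\infty$, then $\rho\to0$, then $\eps\to0$. This proves~\eqref{eq:tangent}. By linearity, it is uniform over unit tangent vectors.

\paragraph{Contradiction} Let $\Sigma$ lie over the cell $\Sigma'$, and let $p_j$ be the orthogonal projection of $\Delta_j$ onto $T_{X(t_y)}\Sigma'$. Both ends of $\Delta_j$ lie in $\Sigma'$, so $p_j=\Delta_j+o(\norm{\Delta_j})$.

If $\Sigma$ is a band, then $(p_j,\ell_j)\in T_z\Sigma$. Now~\eqref{eq:tangent} gives $\norm{\Delta_j}^2+\ell_j^2=o(\norm{\Delta_j}^2+\ell_j^2)$, which is impossible.

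If $\Sigma$ is a graph, then $(p_j,q_j)\in T_z\Sigma$ for some $q_j=\Delta_j^v+o(\norm{\Delta_j})$, and $\Delta_j^v=O(\norm{\Delta_j})$. Now~\eqref{eq:tangent} gives
\[
\norm{\Delta_j}^2+\ell_j\Delta_j^v=o\big(\norm{\Delta_j}(\norm{\Delta_j}+\ell_j)\big).
\]
Hence $\norm{\Delta_j}=O(\ell_j)$ and $\Delta_j^v=-\norm{\Delta_j}^2/\ell_j+o(\ell_j)$. It follows that
\[
y_j-y=\Phi(t_{y_j})-\Phi(t_y)=-\frac{\norm{\Delta_j-\ell_j\bar x}^2}{\ell_j}+o(\ell_j)\le o(\ell_j).
\]
This contradicts $0<\ell_j=O(y_j-y)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:T}

We first show that $f(x_t)$ converges. If $\gamma>1/2$, this follows from~\eqref{eq:descent}, the bound $\Gamma^2\le(1+2L)V$, and the Robbins--Siegmund theorem, as in~\cite{wang}. Otherwise $k\ge3$ and $a<1$. Decreasing $\gamma$ slightly, and replacing $k=\infty$ by a large integer, we may assume that $k<\infty$ and $\gs(k,a)<\gamma<1/2$. Put
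\[
q:=2-\frac2k>1,\qquad\rho:=\frac{1-2\gamma}{1-a}.
\]
The inequality $\gamma>\gs(k,a)$ is equivalent to
\begin{equation}\label{eq:exps}
(1+q)\gamma>1\qquad\text{and}\qquad a\rho<\gamma .
\end{equation}
Fix a small $\eta>0$.

\paragraph{A growth bound} For large $t$, \eqref{eq:descent} gives $\E_tV(x_{t+1})\le V(x_t)+Ch_t^2V(x_t)^a$. By concavity,
\[
\E_tV(x_{t+1})^{1-a}\le V(x_t)^{1-a}+Ch_t^2 .
\]
So the Robbins--Siegmund theorem applies to $[t^{-\rho-\eta/2}V(x_t)]^{1-a}$. Hence a.s.\ $V(x_t)\le t^{\rho+\eta}$ for large $t$. We fix a sample path on which this bound and Lemma~\ref{L2} hold.

\paragraph{The rise within an epoch} Let $N$ be large and $A:=V(x_N)\in[1,N^{\rho+\eta}]$. Let $[\tau',\tau'']$ be an interval in epoch $N$ on which $V(X)\le2A$. We claim that
\begin{equation}\label{eq:rise}
f(X(\tau''))-f(X(\tau'))\le N^{-c}A
\end{equation}
for a constant $c>0$. Define
\[
\vartheta:=N^{4\eta-\gamma}A^a,\qquad\delta:=\vartheta^{1/k},\qquad T:=\frac{\delta^2}{K_1\vartheta},
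\]
where $K_1\ge1$ is fixed below. By~\eqref{eq:exps}, $N^{-\gamma}\le\vartheta\le1$ for small $\eta$. So $\delta\le1$ and $T\le N^\gamma$.

Cut $[\tau',\tau'']$ into consecutive blocks. A block that starts at time $\tau$ is \emph{steep} if $\norm{\nabla f}^2>V^a$ at $X(\tau)$, and it then lasts for time $1/(8L)$. Otherwise it is \emph{flat}, and it lasts until time $T$ has passed or $\norm{X-X(\tau)}$ reaches $\delta$. The last block is cut off at $\tau''$. There are finitely many blocks, because $X$ is Lipschitz on the epoch.

Consider a steep block, and let $G=\norm{\nabla f(X(\tau))}$. Then $\Gamma\le CG$ within distance $G/(4L)$ of $X(\tau)$. By Lemma~\ref{L2}, Lemma~\ref{L3} applies with $\epsilon=CN^{\eta-\gamma/2}$. So a complete steep block lowers $f$. An incomplete one raises it by at most $CN^{\eta-\gamma/2}A$, since $G^2\le4LA$.

On a flat block, $\Gamma(X)^2\le CA^a$. Let $\beta=\frac12+\eta$. Since $\min\{s,N^{-\gamma/2}\sqrt s\}\le N^{\gamma\eta-\gamma/2}s^\beta$, Lemma~\ref{L2} gives, on the block,
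\[
[w]_\beta^2\,T^{2\beta-1}\le CA^aN^{2\eta+4\gamma\eta-\gamma}\le C\vartheta .
\]
Let $P$ be the Taylor polynomial of $f$ of degree $k-1$ at $X(\tau)$. Along the block, $|f-P|\le C\delta^k=C\vartheta$ and $\norm{\nabla f-\nabla P}\le C\delta^{k-1}$. The path $X$ solves the equation of Lemma~\ref{L5} for $P$, with the forcing $\tilde w=w+\int(\nabla P-\nabla f)(X)$. This forcing satisfies
\[
[\tilde w]_\beta^2\,T^{2\beta-1}\le C\vartheta+C\delta^{2k-2}T\le C\vartheta .
\]
Let $\Delta$ be the displacement over the block, whose duration is at most $T$. By Lemma~\ref{L5}, the increment of $f$ over the block is at most $C_1\vartheta-\norm\Delta^2/(2T)$, where $C_1\ge1$ does not depend on $K_1$ or $N$. Take $K_1=2C_1$. Then a flat block that ends with $\norm\Delta=\delta$ does not raise $f$. Any other flat block raises it by at most $C_1\vartheta$, and lasts for time $T$ unless it is the last one.

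The epoch has length $O(N^{1-\gamma})$, and $\vartheta/T=K_1\vartheta^q$. Summing over the blocks gives
\[
\frac{f(X(\tau''))-f(X(\tau'))}{A}\le CN^{\eta-\gamma/2}+CN^{4\eta-\gamma}+CN^{1-(1+q)\gamma+4q\eta}A^{aq-1}.
\]
If $aq\le1$, the last term is at most $CN^{1-(1+q)\gamma+O(\eta)}$. If $aq>1$, use $A\le N^{\rho+\eta}$ and the identity $1-\gamma-\rho=\gamma-a\rho$. They bound the last term by $CN^{(q-1)(a\rho-\gamma)+O(\eta)}$. By~\eqref{eq:exps}, both exponents are negative for small $\eta$. This proves~\eqref{eq:rise}.

\paragraph{Convergence of the values} By~\eqref{eq:rise} with $\tau'=\tau_N$, the continuous function $V(X)$ cannot reach $2A$ in epoch $N$. So~\eqref{eq:rise} holds on every subinterval of the epoch. In particular, $V(x_{2N})\le(1+N^{-c})V(x_N)$. Since $N$ runs over powers of two, $V(X)$ is bounded. Summing~\eqref{eq:rise} over epochs gives $f(X(\tau''))\le f(X(\tau'))+CN^{-c}$ for all $\tau''\ge\tau'\ge\tau_N$. Hence $\limsup_tf(x_t)\le\liminf_tf(x_t)$, and $f(x_t)$ converges.

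\paragraph{Convergence of the gradients} This part covers both ranges of $\gamma$. Since $f(x_t)$ converges, $\Gamma(x_t)$ is bounded, and $\norm{x_{t+1}-x_t}\to0$ by Lemma~\ref{L2}. So $\Gamma(X)$ is bounded and $f(X(\tau))$ converges as $\tau\to\infty$. Here $X$ is defined on all of $[0,\infty)$ because $\sum_t\alpha_t=\infty$. Summing Lemma~\ref{L2} over the epochs that meet $[\tau,\tau+1/(8L)]$ shows that
\[
\sup_{0\le s\le1/(8L)}\norm{w(\tau+s)-w(\tau)}\to0\qquad(\tau\to\infty).
\]
Suppose that $\norm{\nabla f(x_t)}\ge\eps>0$ for infinitely many $t$. For all large such $t$, Lemma~\ref{L3} applies with $\epsilon=1/(64L)$. It shows that $f(X)$ falls by at least $\eps^2/(32L)$ between $\tau_t$ and $\tau_t+1/(8L)$. This contradicts the convergence of $f(X)$. Therefore $\nabla f(x_t)\to0$.\qed

\end{document}
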